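\documentclass[aps,prl,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ssection}[1]{\medskip\emph{#1.---}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem*{theorem*}{Theorem}

\begin{document}
\title{Summing the swaps: a short proof of optimal overlap estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fanizza, Rosati, Skotiniotis, Calsamiglia and Giovannetti determined how precisely the overlap of two unknown pure states can be estimated from $N$ copies of one and $M$ of the other. Their result is exact in the Bayesian setting and asymptotic in the pointwise one. We give an elementary proof of both parts that never uses the outcome distribution of the optimal measurement. A single partial trace shows that the Bayes-optimal observable is an affine function of the sum of all swaps between the two groups of copies. Two applications of the Cauchy--Schwarz inequality then determine the quantum Fisher information up to an additive term that is bounded uniformly in $N$ and $M$.
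\end{abstract}
\maketitle

\ssection{Introduction}
The overlap $c=|\langle\psi|\phi\rangle|^2$ is the only property of two pure states that is unchanged when both are rotated by the same unitary. In overlap estimation one receives
\[
\ket\Psi=\ket\psi^{\otimes N}\otimes\ket\phi^{\otimes M},\qquad 1\le N\le M,\qquad n=N+M,
\]
with unknown $\ket\psi,\ket\phi\in\mathbb C^d$, $d\ge2$, and must guess $c$ after an arbitrary joint measurement. Early work concentrated on qubits~\cite{BRS,BIM,LSB,GI}. Fanizza \emph{et al.}~\cite{FRSCG} solved the problem in every dimension with two theorems, one on the pointwise error and one on the Bayesian error. Their proofs start from the full outcome distribution of the optimal measurement, weak Schur sampling.

Here we derive both theorems from the mean and variance of one observable,
\[
T=\sum_{i\in A}\sum_{j\in B}F_{ij},
\]
where $F_{ij}$ swaps qudits $i$ and $j$, and $A$ and $B$ are the positions of the copies of $\ket\psi$ and $\ket\phi$.

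This observable is not new. B\u{a}descu, O'Donnell and Wright~\cite{BOW} used $T/(NM)$ as an unbiased estimator and computed its variance, also for mixed states. It is a two-sample version of a quantum U-statistic~\cite{GB}, and Ref.~\cite{DWC} shows that U-statistics are asymptotically efficient for polynomial functionals of one unknown state. Our contribution consists of the two short arguments, leading to Eqs.~\eqref{sandwich} and~\eqref{key}, that turn $T$ into a complete proof of the theorems of Ref.~\cite{FRSCG}. The details are in the supplemental material (SM).

\ssection{Figures of merit}
We write $\psi,\phi,\Psi$ for the projectors on the corresponding kets. A strategy is a POVM $\{E_k\}$ with real estimates $c_k$; for continuous outcomes, sums are to be read as integrals. Its \emph{local} mean square error (MSE) is
\[
v(c)=\sum_k(c_k-c)^2\Tr[E_k\rho(c)],\qquad
\rho(c)=\int dU\,U^{\otimes n}\Psi\,U^{\dagger\otimes n},
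\]
with $dU$ the Haar measure on $\mathrm{SU}(d)$. All pairs with overlap $c$ give the same $\rho(c)$. The \emph{global} MSE is
\[
v=\E\sum_k(c_k-c)^2\Tr[E_k\Psi],
\]
where $\E$ averages over independent Haar-random $\ket\psi$ and $\ket\phi$.

The quantum Fisher information is $H(c)=\Tr[\rho L^2]$, where the Hermitian operator $L$ solves $\partial_c\rho=(L\rho+\rho L)/2$. It is the largest classical Fisher information of any measurement on $\rho(c)$, and locally unbiased strategies obey the quantum Cram\'er--Rao bound $v(c)\ge1/H(c)$~\cite{BC}.

\ssection{Local estimation}
On $\ket\Psi$, weak Schur sampling returns a total spin $J$, and it measures $T$ with the value
\[
t_J=J(J+1)-\frac n2-\frac{(M-N)^2}{4}.
\]
Let $I(c)$ be the Fisher information of $J$. We prove that for all $N$, $M$ and $0<c<1$,
\begin{equation}\label{sandwich}
\frac{NM}{nc(1-c)+(1-c)^2}\le I(c)\le H(c)\le\frac{NM}{nc(1-c)}.
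\end{equation}
The left side is the inverse variance of the unbiased estimator $t_J/(NM)$. The right side is the information in a family of pure states in which $\ket\psi$ and $\ket\phi$ rotate apart at speeds in the ratio $M:N$. Choosing such a least favourable family is a standard idea of semiparametric statistics; see Ref.~\cite{TAD} for the quantum theory. The estimator $(2J/n)^2$ of Ref.~\cite{FRSCG} is a small perturbation of $t_J/(NM)$ when $M$ is close to $N$, and so has MSE $4c(1-c)/n$ at leading order.

\ssection{Bayesian estimation}
The global problem reduces to the identity
\begin{equation}\label{key}
\E[c\,\Psi]=S\,\E[\Psi],\qquad S=\frac{d+n+T}{(d+N)(d+M)}.
\end{equation}
To obtain it we write $c=\Tr[\psi\phi]$ on one auxiliary qudit, which serves as an extra copy of \emph{both} states. The two Haar averages then factorize. Completing the square, as in Personick's theory~\cite{Personick}, shows that measuring $S$ is optimal and gives its error from the mean of $T$ alone.

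Gisin and Iblisdir~\cite{GI} already represented powers of $c$ by extra tensor factors, but for general $d$ they evaluated the resulting traces only at $N=M=1$. The coset recursion that we use for this step is standard. It appears, for example, in the single-state posterior calculation of Ref.~\cite{WDH}.

\ssection{Comparison of the proofs}
In Ref.~\cite{FRSCG} the distribution of $J$ is first computed from Clebsch--Gordan coefficients and Wigner matrices. The local theorem then requires asymptotics of Jacobi polynomials, large-deviation bounds and Taylor expansions. The global theorem requires the hook formula, graphical recoupling, a $6j$ symbol and a final sum over $J$. None of these steps occurs here. Beyond the properties of $H$ recalled above, we use two textbook facts: weak Schur sampling on qubits measures total spin, and the moments of a Haar-random state are given by Eq.~\eqref{haar}.

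\ssection{Conclusions}
The pointwise and Bayesian optima are reached by two affine functions of the same observable, the first asymptotically and the second exactly. The argument also strengthens the local theorem, since its bounds hold at finite size and for any ratio $M/N$. The further results of Ref.~\cite{FRSCG}, on restricted strategies, invasiveness and noise, are not treated here.

\bigskip
\begin{center}\bf SUPPLEMENTAL MATERIAL\end{center}

\section*{A. Weak Schur sampling and the sum of swaps}

This section collects the two known facts about $T$ that we need, with their proofs.

Weak Schur sampling measures the projectors on the isotypic components of $(\mathbb C^d)^{\otimes n}$ under the permutation group. These projectors are linear combinations of permutations, with coefficients independent of $d$. They commute with all permutations and with $U^{\otimes n}$. On qubits, the projector $\Pi_J$ of the Young diagram $(n/2+J,n/2-J)$ is the projector on total spin $J$, and those of diagrams with more rows vanish~\cite{HarrowThesis}.

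Since $\ket\Psi\in\mathcal E^{\otimes n}$ for a plane $\mathcal E$ containing $\ket\psi$ and $\ket\phi$, we may compute as for qubits. We put $p(J|c)=\Tr[\Pi_J\Psi]=\Tr[\Pi_J\rho(c)]$. This distribution is unchanged if the qudits are shuffled, so the errors found below are also attained on unlabeled copies.

For spins one half, $F_{ij}=\frac12+2\,\mathbf s_i\cdot\mathbf s_j$. Hence $T=NM/2+\mathbf J^2-\mathbf J_A^2-\mathbf J_B^2$ on $\mathcal E^{\otimes n}$. The three squared spins commute, and in $\ket\Psi$ the groups $A$ and $B$ have spins $N/2$ and $M/2$. This gives the first fact,
\begin{equation}\label{eig}
T\,\Pi_J\ket\Psi=t_J\,\Pi_J\ket\Psi .
\end{equation}

Next choose phases and unit vectors $\ket{\psi_\perp}\perp\ket\psi$, $\ket{\phi_\perp}\perp\ket\phi$ such that
\[
\ket\phi=\sqrt c\,\ket\psi+\sqrt{1-c}\,\ket{\psi_\perp},\qquad
\ket\psi=\sqrt c\,\ket\phi+\sqrt{1-c}\,\ket{\phi_\perp}.
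\]
Let $\ket{\Psi_i}$ and $\ket{\Psi_{ij}}$ be $\ket\Psi$ with the indicated factors replaced by their perpendicular vectors. Together with $\ket\Psi$ they form an orthonormal set. The swap $F_{ij}$ puts $\ket\phi$ in position $i$ and $\ket\psi$ in position $j$. Expanding these two factors and summing,
\[
(T-NMc)\ket\Psi=\sqrt{c(1-c)}\Big(M\sum_{i\in A}\ket{\Psi_i}+N\sum_{j\in B}\ket{\Psi_j}\Big)
+(1-c)\sum_{i\in A,\,j\in B}\ket{\Psi_{ij}}.
\]
This vector is orthogonal to $\ket\Psi$ and has squared norm $NM[nc(1-c)+(1-c)^2]$. By Eq.~\eqref{eig} we obtain the second fact (compare Ref.~\cite{BOW}):
\begin{equation}\label{var}
u_J=\frac{t_J}{NM}\quad\text{has mean $c$ and variance}\quad
V=\frac{nc(1-c)+(1-c)^2}{NM}.
\end{equation}

\section*{B. Fisher information and local mean square error}

Here we bound the Fisher information from both sides and then compare $(2J/n)^2$ with $u_J$.

\begin{theorem*}[Local estimation]
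Eq.~\eqref{sandwich} holds for all $d,N,M$ and $0<c<1$. Let $n\to\infty$ with $M-N$ fixed, or more generally with $M-N=O(\sqrt n)$. Then weak Schur sampling with the estimator $c_J=(2J/n)^2$ has bias $O(1/n)$ and
\[
v(c)=\frac{4c(1-c)}{n}+O(n^{-3/2}),
\]
uniformly in $d$ and $c\in[0,1]$. For fixed $c\in(0,1)$, both $I(c)$ and $H(c)$ equal $\frac{n}{4c(1-c)}+O(1)$, so this strategy asymptotically saturates the quantum Cram\'er--Rao bound. Moreover, for $0<\epsilon\le1$ and $c>0$, any $N=M\ge8/(\epsilon^2c)$ gives relative error $\sqrt{v(c)}/c\le\epsilon$.
\end{theorem*}

\begin{proof}
\emph{Lower bound.} Differentiate the mean in Eq.~\eqref{var} and apply Cauchy--Schwarz:
\[
1=\sum_J(u_J-c)\,\partial_cp(J|c)\le\sqrt{V\,I(c)}.
\]
(An outcome with $p=0$ has $\partial_cp=0$ and can be dropped.) Thus $1/V\le I\le H$.

\emph{Upper bound.} Write $c=\cos^2\theta$ with $0<\theta<\pi/2$, and generate $\rho(c)$ from the pair
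\[
\ket\psi=\cos\tfrac{M\theta}{n}\ket0+\sin\tfrac{M\theta}{n}\ket1,\qquad
\ket\phi=\cos\tfrac{N\theta}{n}\ket0-\sin\tfrac{N\theta}{n}\ket1 .
\]
Each factor of $\ket\Psi$ is orthogonal to its own derivative, so the $n$ terms of the product rule are orthogonal and
\[
\|\partial_\theta\ket\Psi\|^2=N(M/n)^2+M(N/n)^2=NM/n.
\]
With $\ket{\Psi_U}=U^{\otimes n}\ket\Psi$, Cauchy--Schwarz gives
\[
H=\Tr[L\,\partial_c\rho]=2\,\mathrm{Re}\int dU\,\bra{\Psi_U}L\,\partial_c\ket{\Psi_U}
\le2\sqrt H\,\|\partial_c\ket\Psi\|.
\]
Since $(dc/d\theta)^2=4c(1-c)$, we get $H\le NM/[nc(1-c)]$. This proves Eq.~\eqref{sandwich}.

Put $\gamma=(M-N)^2/n^2$, so that $4NM=(1-\gamma)n^2$. The two ends of Eq.~\eqref{sandwich} differ by at most $NM/(nc)^2\le1/(4c^2)$, and the upper one is $(1-\gamma)n/[4c(1-c)]$. For $\gamma=O(1/n)$ this is the stated expansion of $I$ and $H$.

\emph{The estimator.} The definition of $t_J$ rearranges to
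\[
c_J-c=(1-\gamma)(u_J-c)+\gamma(1-c)+\frac{2n-4J}{n^2}.
\]
The last term lies in $[0,2/n]$, so the bias lies in $[0,\gamma+2/n]$. By Eq.~\eqref{var} and the triangle inequality in $L^2$,
\begin{equation}\label{finite}
\big|\sqrt{v(c)}-\sqrt w\big|\le\frac2n,\qquad w=(1-\gamma)^2V+\gamma^2(1-c)^2 .
\end{equation}
If $\gamma=O(1/n)$, then $w=4c(1-c)/n+O(n^{-2})$ and $|v(c)-w|\le4\sqrt w/n+4/n^2=O(n^{-3/2})$. If $N=M\ge8/(\epsilon^2c)$, then $w\le2c/N+1/N^2$, and so
\[
\sqrt{v(c)}\le\sqrt{2c/N}+2/N\le\epsilon c/2+\epsilon^2c/4\le\epsilon c.\qedhere
\]
\end{proof}

Two remarks relate this statement to the one in Ref.~\cite{FRSCG}. First, the theorem displayed there prints the estimator as $(J/n)^2$, whereas its proof and the main text use $(2J/n)^2$, as we do.

Second, that proof keeps $M-N$ fixed, and some restriction is necessary. For fixed $c\in(0,1)$, Eq.~\eqref{finite} shows that $c_J$ satisfies $nv(c)\to4c(1-c)$ exactly when $n\gamma^2\to0$, that is, when $M-N=o(n^{3/4})$. The estimator $u_J$ needs no restriction, because Eq.~\eqref{sandwich} gives $1\le VH\le1+(1-c)/(nc)$. In particular the optimal local MSE is asymptotic to $4c(1-c)/n$ whenever $M-N=o(n)$, and tends to $c(1-c)/N$ when $M\to\infty$ at fixed $N$.

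\section*{C. Minimum global mean square error}

We now prove Eq.~\eqref{key} and deduce from it the optimal strategy and its error.

\begin{theorem*}[Bayesian estimation]
For all $d,N,M$, the minimum of the global MSE over all POVMs and estimators is
\[
v_{\rm op}=\frac{(d-1)(d+N+M)}{d(d+1)(d+N)(d+M)}.
\]
It is attained by a projective measurement, weak Schur sampling, with the estimator
\[
c^{\rm bay}_J=\frac{d+n+t_J}{(d+N)(d+M)}=\frac{d+J+J^2+n/2-(n/2)^2+NM}{(d+N)(d+M)}.
\]
\end{theorem*}

\begin{proof}
\emph{The identity.} The moments of a Haar-random state are~\cite{Church}
\begin{equation}\label{haar}
\E[\psi^{\otimes m}]=\frac{\sum_{\pi}\pi}{d(d+1)\cdots(d+m-1)},
\end{equation}
where $\pi$ runs over the permutations of the $m$ qudits. In particular $\E c=1/d$ and $\E c^2=2/[d(d+1)]$.

Add a qudit labeled $0$. Let $\psi_0,\phi_0$ act on it, and let $\psi_A=\psi^{\otimes N}$ and $\phi_B=\phi^{\otimes M}$ act on $A$ and $B$. Every permutation of $\{0\}\cup A$ is uniquely of the form $\pi$ or $F_{0i}\pi$, with $i\in A$ and $\pi$ a permutation of $A$. The same holds for $B$, so Eq.~\eqref{haar} gives
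\[
\E[\psi_0\psi_A]=\frac{1+\sum_{i\in A}F_{0i}}{d+N}\,\E[\psi_A],\qquad
\E[\phi_0\phi_B]=\frac{1+\sum_{j\in B}F_{0j}}{d+M}\,\E[\phi_B].
\]
Multiply these two equations and trace out qudit $0$. By independence, the left side becomes $\E[\Tr(\psi\phi)\,\psi_A\phi_B]=\E[c\,\Psi]$. On the right, $\E[\psi_A]$ commutes with $F_{0j}$ for $j\in B$, and $\E[\psi_A]\E[\phi_B]=\E[\Psi]$. Finally $\Tr_01=d$, $\Tr_0F_{0i}=\Tr_0F_{0j}=1$ and $F_{0i}F_{0j}=F_{ij}F_{0i}$, so
\[
\Tr_0\Big[\Big(1+\sum_{i\in A}F_{0i}\Big)\Big(1+\sum_{j\in B}F_{0j}\Big)\Big]=d+N+M+T .
\]
This proves Eq.~\eqref{key}. Equivalently, every fixed operator $X$ satisfies
\begin{equation}\label{orth}
\E\,\bra\Psi X(S-c)\ket\Psi=0 .
\end{equation}

\emph{Optimality.} For any strategy, $v=\sum_k\E\|\sqrt{E_k}\,(c_k-c)\ket\Psi\|^2$. Split $c_k-c=(c_k-S)+(S-c)$. The cross terms vanish by Eq.~\eqref{orth} with $X=(c_k-S)E_k$, leaving
\[
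v=\sum_k\E\big\|\sqrt{E_k}\,(c_k-S)\ket\Psi\big\|^2+\E\,\bra\Psi(S-c)^2\ket\Psi .
\]
The first term is nonnegative, and by Eq.~\eqref{eig} it vanishes for weak Schur sampling with the estimates $c_J^{\rm bay}$. The second term does not depend on the strategy, so it is the minimum.

\emph{The value.} Take $X=S$ in Eq.~\eqref{orth}, and use $\bra\Psi T\ket\Psi=NMc$ and $(d+N)(d+M)-NM=d(d+n)$:
\[
v_{\rm op}=\E\big[c\,(c-\bra\Psi S\ket\Psi)\big]
=\frac{(d+n)\,\E[dc^2-c]}{(d+N)(d+M)}
=\frac{d+n}{(d+N)(d+M)}\cdot\frac{d-1}{d(d+1)}.\qedhere
\]
\end{proof}

\section*{D. Sufficiency and statistics of $J$}

Both theorems are now proved. For completeness we recover two intermediate results of Ref.~\cite{FRSCG} that were not needed. Fix the plane $\mathcal E$. The space $K=\mathrm{Sym}^N\mathcal E\otimes\mathrm{Sym}^M\mathcal E$ contains $\ket\Psi$, and it contains each spin $J=n/2-\ell$, $0\le\ell\le N$, exactly once.

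The first result is that weak Schur sampling loses nothing even at finite size. The argument is that of Refs.~\cite{BRS,GI}. Average a POVM $\{E_k\}$ over conjugation by $U^{\otimes n}$ and compress it to $K$. By Schur's lemma its elements become $\sum_Jq(k|J)\Pi_J$, for probability distributions $q(\cdot|J)$. Hence $\Tr[E_k\rho(c)]=\sum_Jq(k|J)p(J|c)$. Every measurement is therefore a classical post-processing of $J$, and $I=H$.

The second result is the distribution itself:
\[
p(J|c)=\frac{\binom n\ell-\binom n{\ell-1}}{\binom nN}\,(1-c)^\ell\sum_s\binom{N-\ell}{s}\binom{M-\ell}{s}c^s .
\]
To see this, let $R$ contract $\ell$ disjoint pairs in $A\times B$ with singlets and symmetrize the remaining $2J$ qubits (the classical transvectant). It is an $\mathrm{SU}(2)$-equivariant map to spin $J$, so $\|R\ket\Psi\|^2$ is a constant multiple of $p(J|c)$ by Schur's lemma.

Each singlet contributes a factor $(1-c)/2$ to this squared norm. The symmetrizer contributes the average of $c^s$ over permutations, where $s$ counts the remaining copies of $\ket\psi$ that are moved into $B$. That average is $\sum_s\binom{N-\ell}{s}\binom{M-\ell}{s}c^s/\binom{2J}{N-\ell}$. The multiple is thus nonzero, and the dependence on $c$ is as claimed.

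At $c=0$ we may take $\ket\Psi$ to be one of the $\binom nN$ bit strings with $N$ zeros. All these strings give the same expectation of $\Pi_J$. The expectations add up to the multiplicity $\binom n\ell-\binom n{\ell-1}$ of spin $J$ in $n$ qubits, which fixes the constant.

\end{document}
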